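# Beyond Two Graphs: Learning Mixtures of Any Number of Graphs from Epidemic Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascades observed on one population often come from several contagions, each spreading on its own weighted graph. Can these graphs be recovered when the cascades carry no labels? Hoffmann, Basu, Goel and Caramanis (2020) gave necessary and sufficient conditions for two graphs, and the case of three or more has remained open. We solve it for every fixed number $K$ of connected, edge-separated, undirected graphs, with unknown priors, different edge sets and arbitrary degrees. The answer depends on a parameter that plays no role for two graphs: the length $L$ of the longest path whose internal vertices all have degree two. Our algorithm recovers every weight to accuracy $\varepsilon$ from $2^{O(L)}N\log N/\varepsilon^2$ cascades on $N$ vertices, which is optimal in $N$ and $\varepsilon$. Conversely, for $K\ge3$, every graph containing such a path carries mixtures that require $2^{\Omega(L)}$ cascades. Mixtures of three or more graphs from a given family are therefore learnable in polynomial time exactly when $L=O(\log N)$.

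## 1. Introduction

The independent cascade model describes how a disease or a message passes through a network, and recorded cascades are often the only evidence of what that network is. Most methods for inferring it assume that every cascade spread on the same graph. When several contagions circulate and their labels are missing, such methods return a blend that may describe none of them. The task is then to learn a *mixture* of graphs.

**Motivating Example.** An encrypted messaging service can log who forwarded a message to whom, and when, but it cannot read the message. Family news, job offers and political rumors travel along different ties and with different probabilities. To predict the reach of any one kind of message, the service must separate these networks using the logs alone.

**Learning Graphs from Cascades.** Guarantees for a single graph go back to Netrapalli and Sanghavi (2012) and Abrahao et al. (2013). Hoffmann et al. (2020) introduced the mixture problem. They showed that a balanced mixture of two edge-separated undirected graphs is learnable if and only if the union of the graphs is connected and has at least three edges. They also treated unequal priors and directed graphs of out-degree at least three. Their algorithm solves moment equations on three edges in closed form, which is specific to two components. To our knowledge, no corresponding result was known for $K\ge3$.

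**Mixture Identification.** A mixture of $K$ product distributions is identifiable from $2K-1$ coordinates on which the components differ (Allman et al., 2009; Tahmasebi et al., 2018), and efficient algorithms exist (Gordon et al., 2021, 2024). This handles the first step of a cascade whose source has large degree. It says nothing about a vertex of degree three when $K$ is large.

Gordon et al. (2023) reduce mixtures of Bayesian networks on a known graph to product mixtures by conditioning. We also reduce to product mixtures, but here the graphs are unknown and the coordinates must be collected over many steps. An infection observed early keeps spreading and disturbs later ones, and it does so differently in each graph.

**Original Contributions.**

- We give an algorithm for every fixed $K$, with no bound on the degrees and no requirement that the graphs share edges (Section 3). It observes infections only at vertices from which the cascade cannot continue. Components in which the cascade can continue are separated from the others by reweighting.
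- We prove that for $K\ge3$, long paths of degree-two vertices force exponentially many cascades in any graph that contains them. In particular, the two-graph criterion does not extend (Section 4).
- We obtain a necessary and sufficient condition for polynomial-time learning, and we show that our dependence on $N$ and $\varepsilon$ is optimal (Section 4).

## 2. Problem Formulation

We use the model of Hoffmann et al. (2020), with $K\ge2$ components.

**Mixture Model.** Let $V$ be a set of $N$ vertices. Component $k\in[K]$ has a prior $\pi_k$ and a weight $p^k_e\in[0,1)$ on each unordered pair $e$. Its graph $G_k$ consists of the edges $E_k=\{e:p^k_e>0\}$ and their endpoints. The *profile* of $k$ at a vertex $v$ is the vector $(p^k_{vz})_{z\ne v}$. We write $o^k_e=p^k_e/(1-p^k_e)$ for the odds.

**Cascades.** A cascade draws a component $k$ from $\pi$ and, independently, a uniform source in $V$, which is infected at time $0$. Suppose $a$ is infected at time $i$ and $b$ has not been infected by time $i$. Then the pair $ab$ is *tested* at step $i+1$, and $a$ infects $b$ with probability $p^k_{ab}$, independently of all other tests. Each pair is tested at most once.

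The learner sees who infected whom and when, including all simultaneous infectors of a vertex. It does not see $k$.

**Assumptions.** A *bare path* in a graph is a path whose internal vertices have degree exactly two. Its length is its number of edges. The learner knows $K$ and the parameters $\eta\in(0,1/2]$ and $L\ge1$ below.

**Assumption 2.1 (Separation).** Every prior is at least $\eta$, every nonzero weight lies in $[\eta,1-\eta]$, and $|p^k_e-p^{k'}_e|\ge\eta$ whenever $k\ne k'$ and $e\in E_k\cap E_{k'}$.

**Assumption 2.2 (Structure).** Each $G_k$ is connected, has no bare path longer than $L$, and has at least $N_0=(KL)^{O(\log K)}$ vertices, with $N_0$ specified in Section 3.

**Learning Problem.** An estimator *$\varepsilon$-learns* the mixture if, after one relabeling of the components, it returns every $E_k$ exactly and every weight and prior to within $\varepsilon$.

## 3. Learning the Mixture

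We recover each profile from local statistics and then join the profiles along shared edges. Profiles near high-degree vertices are recovered first, and their components are subtracted locally. What remains has bounded degree. Omitted proofs are in Appendix A.

We fix the constants
$$m=2K+2,\qquad D=Km,\qquad M=(2K+1)D^6,\qquad h=3L(M+D)+1,$$
$$R=2h+1,\qquad S=(M+1)(h+1),\qquad N_0=h\,(mM)^{1+\log_2h}.$$
A vertex is a *$k$-hub* if its degree in $G_k$ is at least $m$. The symbol $\Gamma$ denotes a quantity bounded by $\eta^{-K^{O(1)}L}$, whose value may change between occurrences.

### 3.1 Histories and Isolation

Let $T$ be a rooted tree on a subset of $V$, of depth at most $t$. Let $d(a)$ be the depth of $a$, with $d(a)=\infty$ for $a\notin T$, and let $|T|$ be the number of vertices. The *history* $H(T,t)$ is the event that the infections in the first $t$ steps are exactly the edges of $T$. Given that the source is the root, its probability under component $k$ is
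$$P_k(T,t)=\prod_{e\in T}o^k_e\prod_{\substack{ab:\ d(a)<d(b)\\ d(a)<t}}(1-p^k_{ab}). \tag{1}$$
The second product runs over the tested pairs, including the edges of $T$.

**Lemma 3.1.** *(i) If $T\not\subseteq G_k$, then $P_k(T,t)=0$. If $T\subseteq G_k$ and no vertex of depth less than $t$ is a $k$-hub, then $P_k(T,t)\ge\eta^{m|T|}$.*

*(ii) Changing each nonzero weight by at most $\zeta\le\eta/2$ changes $P_k(T,t)$ by at most $2\zeta/\eta$.*

**Estimation.** A *basic event* is a history with $|T|\le3S$ and $t\le2R$, together with at most $2K+4$ statements that a given infection does or does not occur at step $t+1$ or $t+2$. For now, suppose that the probability of every basic event, given its source, has been estimated to within $\xi$. We take $\xi\le1/\Gamma$ for a sufficiently large $\Gamma$.

A number is *known* if the algorithm has computed it to within $\Gamma\xi$. A profile is known if its entries are known and its support is exact. Estimates are composed only a constant number of times, so this convention is consistent.

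**Isolation.** A *system* consists of $K$ pairs $(c_k,\theta_k)$, where $c_k\in[0,1]$ and $\theta_k\in[0,\Gamma]^{2K}$. Its *moments* are
$$F(I)=\sum_kc_k\prod_{j\in I}\theta_{k,j},\qquad I\subseteq[2K].$$
An entry $\theta_{k,j}$ is *regular* if it lies in $[\eta,1/\eta]$, and a component is regular if all its entries are. The system is *separated* if:

- every entry is regular, zero, or at least $2/\eta$; and
- any two regular entries with the same index $j$ differ by at least $\eta$.

The next lemma is a variant of product-mixture identification. Irregular components are allowed to coincide with one another.

**Lemma 3.2.** *Suppose the moments of a separated system are known, and let $c\ge1/\Gamma$. In time $(\Gamma/\xi)^{O(K^2)}$ one can list distinct regular components with $c_k>0$, including every regular component with $c_k\ge c$. For each listed component, $c_k$ and $\theta_k$ are known.*

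We often apply the lemma to several systems with the same vectors $\theta_k$. A regular component is then recognized across the lists by $\theta_{k,1}$. If its coefficient is either zero or at least $c$, we also learn which is the case.

### 3.2 Components Near Hubs

The edges at a hub supply the coordinates for Lemma 3.2. They also reveal a distant profile, provided the cascade reaches the hub and the distant vertex at nearly the same time. We arrange this by using a source halfway between the two.

**Lemma 3.3.** *One can compute, for every vertex $v$, a list of known profiles at $v$ with their priors. It has exactly one entry for each component $k$ with a $k$-hub within $G_k$-distance $2R$ of $v$.*

Call $k$ *dense at $x$* if some $k$-hub is within $G_k$-distance $R$ of $x$, and *sparse at $x$* otherwise. Define
$$\mu_x(T,t)=\sum_{k\text{ sparse at }x}\pi_kP_k(T,t).$$
Let $U_x$ be the union of all paths of length at most $R$ that start at $x$ and lie in a single component sparse at $x$.

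**Lemma 3.4.** *For every vertex $x$:*

*(i) $\mu_x(T,t)$ is known for every basic history whose tree contains $x$ and lies within tree-distance $R$ of $x$;*

*(ii) $U_x$ can be computed exactly and has maximum degree at most $D$;*

*(iii) if $k$ is sparse at $x$, then $U_x$ contains every edge of $G_k$ with an endpoint within $G_k$-distance $2h$ of $x$.*

### 3.3 Components Far from Hubs

Fix $x$ and write $U=U_x$. We read off weights by comparing histories in $U$ that differ in a few edges. Finding a supergraph and then testing edges with their surroundings held fixed is a familiar device for a single graph (Bresler, 2015; Elahi et al., 2025). Here the fixed surroundings must also separate the components.

**Definition 3.1.** A *design at $x$* consists of:

- an integer $2\le t\le h+1$ and a rooted subtree $T$ of $U$ with depth $t-1$ and $|T|\le S$;
- a *target* $v\in T$ of depth $t-1$ whose parent is $x$;
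- $2K$ *probes* $a_jw_j\in U$, with $a_j\in T$ and $w_j\notin T$.

We require that $v,w_1,\dots,w_{2K}$ have pairwise $U$-distance at least $4$, and that no $U$-neighbor of $v$ has depth $t-1$.

The *bases* of the design are the trees $T^-=T-v$, $T$, and $T+vz$ for each $U$-neighbor $z\notin T$ of $v$.

Each probe has several *options* for extending a base. Its *main option* adds the edge $a_jw_j$. If $d(a_j)\le t-2$, it also has the following *escape options*:

- for each $U$-neighbor $y\notin T$ of $w_j$, add the edges $a_jw_j$ and $w_jy$;
- for each $U$-neighbor $y\in T$ of $w_j$ with $d(y)=d(a_j)+1$, add the edge $yw_j$.

Escapes correspond to the two ways in which infecting $w_j$ can change the set of tested pairs. A component with an escape might imitate one without, so we give escapes the large weight $\lambda=2\eta^{-2m-3}$. For $k$ sparse at $x$ with $T^-\subseteq G_k$, define
$$r_k(O)=\frac{P_k(T^-+O,t)}{P_k(T^-,t)},\qquad \theta_{k,j}=r_k(\text{main option of }j)+\lambda\sum_{\text{escapes }O\text{ of }j}r_k(O).$$
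For a base $B$, put $c_k(B)=\pi_kP_k(B,t)$. For all other components, put $\theta_k=0$ and $c_k(B)=0$.

**Lemma 3.5.** *For every design and base $B$, the system $(c_k(B),\theta_k)_k$ is separated and its moments are known. Each $c_k(B)$ is zero or at least $1/\Gamma$. A component that is sparse at $x$ is regular if its graph contains $T^-$, contains every probe, and contains no escape option.*

**Corollary 3.1.** *Given a design, one can list the regular components $k$ with $T\subseteq G_k$. For each of them, $p^k_{xv}$ and all $p^k_{vz}$ with $z\notin T$ are known, and the zero weights among these are identified exactly.*

*Proof.* Apply Lemma 3.2 to every base. By Lemma 3.4(iii), all $G_k$-neighbors of $v$ are $U$-neighbors. Adding a vertex at depth $t$ does not change the tested pairs. Adding $v$ to $T^-$ creates the tests $vz$ for $z\notin T$. It removes only tests between $v$ and vertices of depth $t-1$, and these pairs have weight zero. Hence (1) gives
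$$\frac{c_k(T+vz)}{c_k(T)}=o^k_{vz},\qquad \frac{c_k(T)}{c_k(T^-)}=o^k_{xv}\prod_{z\notin T}(1-p^k_{vz}).$$
The denominators and the last product are at least $1/\Gamma$, so these identities can be solved with error $\Gamma\xi$. ∎

The corollary holds for every design, so the learner can try them all without knowing the individual graphs. It remains to show that some design reveals each missing profile. This is where Assumption 2.2 is used.

**Lemma 3.6.** *Let $v$ be a vertex of $G_k$ with no $k$-hub within $G_k$-distance $2R$. There are a $G_k$-neighbor $x$ of $v$ and a design at $x$ with target $v$ such that $k$ is regular, $T\subseteq G_k$, and $x$ is the only $G_k$-neighbor of $v$ in $T$.*

### 3.4 Learning Algorithm and Guarantee

A *fragment* is a nonempty set of edges of one component, together with their known weights. Two fragments are *linked* if they share an edge on which their estimates differ by less than $\eta/2$. As in Hoffmann et al. (2020), shared edges are what align the labels.

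**Algorithm 1** `MixLearn`

1. **Input:** cascades, and the parameters $K,\eta,L,\varepsilon$.
2. Let $\mathcal F$ be the set of profiles from Lemma 3.3, viewed as fragments.
3. **For** each $x\in V$:
   - subtract the components dense at $x$ and compute $U_x$ (Lemma 3.4);
   - for each design at $x$, add the fragments from Corollary 3.1 to $\mathcal F$.
4. Merge linked fragments.
5. **Return** one weighted graph and one prior for each merged class.

**Theorem 3.1 (Learning Guarantee).** *Let $\varepsilon,\delta\in(0,1/2)$ and suppose Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, `MixLearn` $\varepsilon$-learns the mixture from*
$$\eta^{-K^{O(1)}L}\cdot\frac{N\log(N/\delta)}{\varepsilon^2}$$
*cascades. Its running time is $\eta^{-K^{O(1)}L}\,N^{O(K)}\,\varepsilon^{-O(K^2)}\log(1/\delta)$.*

**Remark 3.1.** For $K=2$, Hoffmann et al. (2020) require only that the union of the graphs be connected, and they need no bound on $L$. Theorem 3.1 does not replace their result. The next section shows that a bound on $L$ becomes necessary at $K=3$.

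## 4. Limits of Learning

**Theorem 4.1.** *Let $K\ge3$ and $\sigma=1/(2K+8)$. Let $G$ be any connected graph with a bare path of length $L\ge4$. There are two mixtures with uniform priors and $G_1=\dots=G_K=G$, both satisfying Assumption 2.1 with $\eta=\sigma$, for which the following holds. If $\varepsilon<\sigma/2$, any estimator that $\varepsilon$-learns each of them with probability at least $2/3$ needs at least $2^{\lfloor L/2\rfloor}/12$ cascades.*

Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.1.** *Fix $K\ge3$ and $0<\eta\le1/(2K+8)$. Let $\mathcal G$ be a family of connected graphs, and let $L(N)$ be the greatest length of a bare path in an $N$-vertex member. Consider mixtures of $K$ members of $\mathcal G$ on a common set of $N$ vertices that satisfy Assumption 2.1.*

- *If $L(N)=O(\log N)$, then for all large $N$ they can be $\varepsilon$-learned in time polynomial in $N$ and $1/\varepsilon$.*
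- *Otherwise, no estimator learns them from polynomially many cascades, whatever its running time.*

*Proof.* In the first case $N_0$ is polylogarithmic in $N$ and $\Gamma$ is polynomial, so Theorem 3.1 applies. In the second case, $2^{L(N)/2}$ is not bounded by any polynomial, and Theorem 4.1 applies. ∎

For bounded $L$, the sample size in Theorem 3.1 has the optimal order in $N$ and $\varepsilon$.

**Theorem 4.2.** *Fix $K\ge2$, $\eta=1/(8K)$ and $L=1$. For large even $N$ and $\varepsilon\le1/(24K)$, $\varepsilon$-learning with probability $2/3$ under Assumptions 2.1 and 2.2 requires $\Omega(N\log N/\varepsilon^2)$ cascades.*

## 5. Conclusion

Any fixed number of connected, edge-separated graphs can be learned from unlabeled cascades in polynomial time, provided their bare paths have logarithmic length. From three components on, this condition is also necessary. When bare paths have bounded length, order $N\log N/\varepsilon^2$ cascades are sufficient and, in the worst case, necessary.

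We have not optimized the dependence on $K$. Our proofs use undirected edges and the identities of the infectors. Directed mixtures, disconnected components and learning from infection times alone remain open.

## Appendix A. Additional Proofs

### A.1 Histories and Isolation

*Proof of Lemma 3.1.* Write (1) with a factor $p^k_e$ for each tree edge and a factor $1-p^k_e$ for every other tested pair. The product vanishes if $T\not\subseteq G_k$. Otherwise, its $n$ factors different from $1$ all lie in $[\eta,1-\eta]$. Under the hypothesis of (i), $n\le m|T|$. For (ii), replace the factors one at a time. The total change is at most $n\zeta(1-\eta/2)^{n-1}\le2\zeta/\eta$. ∎

*Proof of Lemma 3.2.* Define *weakly separated* systems in the same way as separated ones, but with regular range $[\eta,1/\eta+1]$ and gap $\eta/2$. Rounding the true system up to a grid of mesh $\xi/\Gamma$ gives a weakly separated system whose moments move by at most $\xi$. A search of this grid therefore finds a weakly separated system whose moments are within $\Gamma\xi$ of the true ones. There are $K(2K+1)$ parameters, which gives the stated running time.

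We claim the following for any two weakly separated systems $(c,\theta)$ and $(c',\theta')$ whose moments are within $\Gamma\xi$. If $k$ is regular in the first and $c_k\ge c/2$, then some component $k'$ of the second agrees with $k$, in its coefficient and all its entries, to within $\Gamma\xi$.

In any coordinate $j$, every other component of the first system is at distance at least $\eta/2$ from $\theta_{k,j}$. At most one component of the second system is at distance less than $\eta/4$ from $\theta_{k,j}$, since two such entries would be regular and less than $\eta/2$ apart.

Fix $i\in\{2,\dots,2K\}$, and assign a value $b_j$ to each of the $2K-2$ coordinates $j\notin\{1,i\}$ as follows.

- Use $K-1$ coordinates for the other components of the first system, one each, and let $b_j$ be that component's entry.
- At each of the other $K-1$ coordinates, at least two components of the second system are still unused. Choose one whose entry is at distance at least $\eta/4$ from $\theta_{k,j}$, and let $b_j$ be that entry.

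The multilinear polynomial $g(\theta)=\prod_{j\notin\{1,i\}}(\theta_j-b_j)$ vanishes at every component of both systems, except possibly $k$ and one component $k'$ of the second. Moreover, $|g(\theta_k)|\ge(\eta/4)^{2K}$.

For $j\in\{1,i\}$, the polynomial $g(\theta)(\theta_j-\theta'_{k',j})$ is multilinear, and its coefficients have absolute sum at most $\Gamma$. Comparing its weighted sums over the two systems gives
$$c_k\,|g(\theta_k)|\,|\theta_{k,j}-\theta'_{k',j}|\le\Gamma\xi .$$
So $k'$ agrees with $k$ to within $\Gamma\xi$ in coordinates $1$ and $i$. Agreement in coordinate $1$ determines $k'$, so $k'$ does not depend on $i$, and all coordinates agree. Using $g$ itself gives $|c_kg(\theta_k)-c'_{k'}g(\theta'_{k'})|\le\Gamma\xi$. Since $g$ is $\Gamma$-Lipschitz on the relevant box, $|c_k-c'_{k'}|\le\Gamma\xi$. This proves the claim.

Output the regular components of the fitted system that have coefficient at least $c/2$. Apply the claim in both directions, with $\Gamma\xi<\min(\eta,c)/4$. Every output approximates a true regular component with positive coefficient, and every true regular component with $c_k\ge c$ is output. Separation in coordinate $1$ makes this correspondence one-to-one. ∎

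### A.2 Components Near Hubs

*Proof of Lemma 3.3.*

**At a hub.** Fix a source $y$ and $2K$ distinct pairs $e_1,\dots,e_{2K}$ at $y$. The probability that all $e_j$ with $j\in I$ transmit at step $1$ is $\sum_k\pi_k\prod_{j\in I}p^k_{e_j}$. These are the moments of a separated system. If we also require a further pair $f$ at $y$ to transmit, the coefficients become $\pi_kp^k_f$, each of which is zero or at least $\eta^2$.

Lemma 3.2 therefore yields the prior and the profile at $y$ of every component that contains all the $e_j$. Trying all choices of pairs finds every component for which $y$ is a hub.

**Away from a hub.** Fix $k$ and a $k$-hub $y$. Run breadth-first search in $G_k$ from $y$ to depth $2R$, without continuing past any other $k$-hub. We show how to learn the profile of each newly reached vertex $v$. This also tells the search how to continue.

Let $y=v_0,\dots,v_q=v$ be the search path. It has no chord in $G_k$, because a chord would give a shorter admissible path. The weight of $v_{q-1}v$ is already known, so only the weights $p^k_{vz}$ with $z$ off the path are missing.

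Fix such a $z$. Choose $2K$ edges $e_j$ of $G_k$ at $y$ that avoid $v_1$ and $z$, which is possible since $m=2K+2$. Put $i=\lfloor q/2\rfloor$, and let $P$ be the path $v_0,\dots,v_{2i}$ rooted at $v_i$. Let $A$ be the event $H(P,i)$. If $q$ is odd, require in addition that at step $i+1$ the vertex $v_{2i}$ infects $v$ and nobody infects $z$.

On $A$, the pairs $e_j$ are tested at step $i+1$, and $vz$ is tested at step $i+1$ or $i+2$. None of these tests is constrained by $A$. Under every component $k'$, they are therefore conditionally independent given $A$, with their own weights as success probabilities. The entries $p^{k'}_{e_j}$ thus form separated systems with the two coefficient vectors
$$\pi_{k'}\Pr\nolimits_{k'}(A)\qquad\text{and}\qquad \pi_{k'}\Pr\nolimits_{k'}(A)\,p^{k'}_{vz},$$
where probabilities are conditional on the source $v_i$. Their moments are probabilities of basic events.

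The interior of $P$ contains no $k$-hub, so $\Pr_k(A)\ge\eta^{m(q+1)+3}$. Lemma 3.2 yields both coefficients of $k$, which we recognize by its weight on $e_1$. Their ratio is $p^k_{vz}$. Earlier estimates are used only to choose events and to recognize $k$, so errors do not accumulate along the path.

Every vertex within distance $2R$ of a $k$-hub is reached from its nearest $k$-hub. Two profiles found at one vertex belong to the same component exactly when they agree on a nonzero weight to within $\eta/2$, so duplicates can be removed. ∎

*Proof of Lemma 3.4.*

(i) If $k$ is dense at $x$, Lemma 3.3 provides its profile at every vertex within $G_k$-distance $R$ of $x$. Starting from each listed profile at $x$, explore for $R$ steps. When crossing an edge, select the profile at the other end that has the matching weight, if one is listed. Separation makes this choice unique. The exploration finds a hub exactly when the component is dense at $x$, and in that case it recovers the whole ball.

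For each dense $k$ we can now decide whether $T\subseteq G_k$ and, if so, evaluate (1). By Lemma 3.1(ii), $\pi_kP_k(T,t)$ is known. Subtract these terms from the estimated probability of $H(T,t)$.

(ii) Let $P$ be a path of length $q\le R$ rooted at $x$. By Lemma 3.1(i), $\mu_x(P,q)\ge\eta^{1+m(R+1)}$ if $P$ lies in a sparse component, and $\mu_x(P,q)=0$ otherwise. So all such paths can be found by extending them one edge at a time, and there are at most $\Gamma$ of them. Each sparse component contributes fewer than $m$ edges at any vertex.

(iii) Take a shortest path from $x$ to the nearer endpoint of the edge, and append the edge. The resulting path has length at most $2h+1=R$. ∎

### A.3 Components Far from Hubs

*Proof of Lemma 3.5.* Every tree formed from a base and options contains $x$, which has depth at most $h-1$. The tree has depth at most $h+1$, so it lies within tree-distance $2h$ of $x$. If a sparse component $k$ contains the tree, then none of its vertices is a $k$-hub, and all $G_k$-edges at its vertices belong to $U$. In particular, Lemma 3.1(i) shows that $c_k(B)$ is zero or at least $\eta^{1+m(S+1)}$.

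**Factorization.** Let $k$ be sparse at $x$ with $T^-\subseteq G_k$, and choose an option $O_j$ for each $j\in I$. We claim that
$$P_k\Big(B+\sum_{j\in I}O_j,\ t\Big)=P_k(B,t)\prod_{j\in I}r_k(O_j). \tag{2}$$
Both sides vanish if $B$ or some $O_j$ is not contained in $G_k$, so suppose they all are.

The vertices that $B$ adds to $T^-$ are within $U$-distance $1$ of $v$. Those added by $O_j$ are within $U$-distance $1$ of $w_j$. By Definition 3.1, these groups are disjoint and no edge of $U$ joins two of them. Hence no edge of $G_k$ does either.

Adding one group changes only those factors of (1) whose pair meets the group. A pair that meets two groups has weight zero and contributes the factor $1$. The changes therefore multiply, which proves (2).

Summing (2) over options and components gives
$$\sum_kc_k(B)\prod_{j\in I}\theta_{k,j}=\sum_{(O_j)_{j\in I}}\lambda^{\#\{j:\,O_j\text{ is an escape}\}}\ \mu_x\Big(B+\sum_{j\in I}O_j,\ t\Big).$$
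The right side has at most $(D+1)^{2K}$ terms, so it is known by Lemma 3.4(i).

**Separation.** A nonzero ratio $r_k(O)$ is a product of at most two odds and at most $2m$ factors $(1-p)^{\pm1}$. It therefore lies in $[\eta^{2m+2},\eta^{-2m-2}]$, and $\theta_{k,j}\le\Gamma$. There are three cases.

1. If $G_k$ contains an escape option of probe $j$, then $\theta_{k,j}\ge\lambda\eta^{2m+2}=2/\eta$.
2. If $G_k$ contains neither an escape option nor the probe, then $\theta_{k,j}=0$.
3. If $G_k$ contains the probe but no escape option, we show that $\theta_{k,j}=o^k_{a_jw_j}$.

In the third case it suffices to check that the main option does not change which edges of $G_k$ are tested. If $d(a_j)=t-1$, then $w_j$ is added at depth $t$, and nothing changes in the second product of (1).

If $d(a_j)\le t-2$, the absence of escapes means that every $G_k$-neighbor $y$ of $w_j$ lies in $T$ and has $d(y)\ne d(a_j)+1$. Also $y\ne v$, and $d(y)\le t-1$. So the pair $yw_j$ is tested both before and after $w_j$ is added.

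Nonzero odds lie in $[\eta,1/\eta]$. The map $p\mapsto p/(1-p)$ does not decrease distances, so the nonzero odds of different components on one edge differ by at least $\eta$. The system is therefore separated, and the third case gives the last statement of the lemma. ∎

*Proof of Lemma 3.6.* The component $k$ is sparse at every $G_k$-neighbor $x$ of $v$. Once $x$ is chosen, every edge of $G_k$ used below has an endpoint within distance $2h$ of $x$, so it belongs to $U=U_x$.

A ball of radius $5$ in $U$ has at most $D^6$ vertices. Greedy selection therefore gives the following fact.

$(\ast)$ Among any $M$ vertices, there are $2K$ whose $U$-distances from one another and from $v$ are at least $6$.

**Case 1: some vertex $s$ is at $G_k$-distance $h$ from $v$.** Let $T$ initially be a shortest path from $s$ to $v$, rooted at $s$. Let $x$ be the parent of $v$, and put $t=h+1$.

Divide the internal vertices of the path into $3(M+D)$ blocks of $L$ consecutive vertices. Each block contains a vertex of degree at least three, since otherwise there would be a bare path of length $L+1$. A shortest path has no chords, so this vertex has a neighbor off the path. Any vertex is adjacent to at most three vertices of a shortest path. Hence at least $M+D$ vertices off the path are adjacent to it. Place *tokens* on $M$ of them that are not $U$-neighbors of $v$.

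We now grow $T$ without losing tokens, in the manner of constructions of trees with many leaves (Kleitman and West, 1991). For a token $w$, let $a(w)$ be a deepest $G_k$-neighbor of $w$ in $T$. Call $w$ *late* if $a(w)$ has depth $h$, and *early* otherwise. Repeat the following move for as long as possible.

> Take an early token $w$ with a $G_k$-neighbor $y$ that is not in $T$, holds no token, and is not a $U$-neighbor of $v$. Attach $w$ to $T$ as a child of $a(w)$, and move the token to $y$.

Each move increases the depth of $a(\cdot)$ for the moved token, and this depth never decreases. So each token moves at most $h$ times.

When no move remains, select $2K$ tokens by $(\ast)$. Simultaneously attach every unselected early token $w$ to $a(w)$. The resulting tree lies in $G_k$, has depth $h$, and has at most $S$ vertices. Each selected token $w$ now provides a probe.

- If $w$ was late, use $a(w)w$.
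- If $w$ was early and has a $G_k$-neighbor $y\notin T$, use $a(y)y$. This is valid because $y$ is a late token. Indeed, $y$ is not a $U$-neighbor of $v$ by $(\ast)$, so it held a token when the moves stopped. It was not selected, again by $(\ast)$, and it was not attached.
- Otherwise, all $G_k$-neighbors of $w$ lie in $T$. Use $aw$, where $a$ is a deepest such neighbor in the final tree.

In the first two cases the probe starts at depth $t-1$, so it has no escape options. In the third case, $w$ has no $G_k$-neighbor outside $T$ and none at depth $d(a)+1$, so $G_k$ contains no escape option.

The outer endpoint of each probe is within distance $1$ of its selected token. The distances required by Definition 3.1 are therefore at least $4$. The only $U$-neighbors of $v$ in $T$ lie on the original path. Thus none of them has depth $h$, and only $x$ is a $G_k$-neighbor of $v$. We have a design, and $k$ is regular by Lemma 3.5.

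**Case 2: every vertex of $G_k$ is at distance less than $h$ from $v$.** Then $G_k$ has no hubs. Let $V_i$ be the set of vertices at $G_k$-distance $i$ from $v$. We claim that for some $i\ge1$, some $s\in V_i$ has at least $M$ vertices at distance exactly $i+1$ from it.

Suppose not. Each vertex of $V_{2i+1}$ is at distance $i+1$ from some vertex of $V_i$. Together with $|V_1|<m$, this gives, for all $i\ge0$,
$$|V_{2i+1}|\le M|V_i|,\qquad |V_{2i+2}|\le m|V_{2i+1}|\le mM|V_i|.$$
Hence $|V_j|\le(mM)^{1+\log_2j}$ for $j\ge1$. Summing over $j<h$ shows that $G_k$ has fewer than $N_0$ vertices, a contradiction.

Take a breadth-first tree of $G_k$ rooted at such an $s$. Let $x$ be the parent of $v$, and put $t=i+1$. Use $(\ast)$ to select $w_1,\dots,w_{2K}$ at depth $i+1$, and let $a_j$ be their parents. Let $T$ be the union of the tree paths from $s$ to $v$ and to the $a_j$. Then $|T|\le S$.

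The vertices of $T$ at depth $i$, other than $v$, are the $a_j$, and these are at $U$-distance at least $5$ from $v$. A $G_k$-neighbor of $v$ in $T$ has depth $i-1$ or $i$, so it is $x$, some $a_j$, or the parent of some $a_j$. The last two possibilities are excluded by $(\ast)$. All probes start at depth $t-1$, so there are no escape options, and $k$ is regular by Lemma 3.5. ∎

### A.4 Learning Guarantee

*Proof of Theorem 3.1.* There are $N^{K^{O(1)}L}$ basic events, and this family does not depend on the data. Take $n=\Gamma N\xi^{-2}\log(N/\delta)$ cascades. By a Chernoff bound, with probability at least $1-\delta/2$ every vertex is the source of at least $n/(2N)$ of them. Conditionally on the sources, Hoeffding's inequality and a union bound show that all basic events are estimated to within $\xi$, except with probability $\delta/2$. Choose $\xi=\varepsilon/\Gamma$ small enough that all the preceding lemmas apply and every final error is less than $\min(\varepsilon,\eta/4)$.

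By Lemma 3.3 and Corollary 3.1, every fragment in $\mathcal F$ belongs to a single true component. For every $k$ and every vertex $v$ of $G_k$, the full profile of $k$ at $v$ is in $\mathcal F$. This follows from Lemma 3.3 if a $k$-hub is within distance $2R$ of $v$, and from Lemma 3.6 and Corollary 3.1 otherwise.

By separation, two fragments that share an edge are linked exactly when they belong to the same component. Each $G_k$ is connected, so its profiles merge into one class. Every other fragment of $k$ is linked to one of those profiles. The classes are therefore exactly the $K$ components.

If $G_k$ has a hub, its prior comes from Lemma 3.3. Otherwise, a design from Lemma 3.6 gives $c_k(T)=\pi_kP_k(T,t)$. We divide by $P_k(T,t)\ge1/\Gamma$, which is known from the recovered weights by Lemma 3.1(ii).

For the running time, Lemma 3.3 makes $N^{O(K)}$ calls to Lemma 3.2. The graph $U_x$ has at most $D^{2S}$ subtrees that contain $x$ and have at most $S$ vertices, so there are at most $\Gamma$ designs at each $x$. Each design needs at most $D+2$ calls. Each call takes time $(\Gamma/\xi)^{O(K^2)}$, and each empirical probability takes one pass over the data. ∎

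### A.5 Lower Bounds

*Proof of Theorem 4.1.* Let $v_0,\dots,v_L$ be the bare path and put $r=\lfloor L/2\rfloor$. Call $v_{r-1}v_r$ and $v_rv_{r+1}$ the *central edges*. Each component $k\ge4$ has weight $(k+4)\sigma$ on every edge of $G$. For components $1,2,3$, define the weight vectors
$$a=\sigma(2,3,4),\qquad b=\sigma(6,4,3),\qquad \alpha=\sigma(2,3,7),\qquad \beta=\sigma(1,5,6).$$

In the first mixture, the central edges have weights $\alpha$ and $\beta$, in that order. In the second, they have weights $\beta$ and $\alpha$. In both, the other path edges have weights $a,b,a,b,\dots$, moving outward from the central edges on either side. All remaining edges of $G$ have weights $\sigma(1,2,3)$.

All weights lie in $[\sigma,1/2]$, and Assumption 2.1 holds. On the edge $v_{r-1}v_r$, the weight $2\sigma$ in the first mixture is at distance at least $\sigma$ from every weight in the second. So no output is $\varepsilon$-accurate for both.

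We first show that $\sum_k\prod_{e\in J}p^k_e$ is the same in both mixtures for every interval $J$ of path edges. This is clear if $J$ contains both central edges or neither. If $J$ contains exactly one, that edge is at an end of $J$. Since $a_kb_k=12\sigma^2$ for $k=1,2,3$, the product over the rest of $J$, as a vector in $k$, is proportional to $(1,1,1)$ or to $a$. Both are orthogonal to $\alpha-\beta=\sigma(1,-2,1)$.

Let $\mathcal B$ be the event that the cascade infects one of $v_0,v_L$ and also one of $v_{r-1},v_r,v_{r+1}$. A cascade outside $\mathcal B$ is of one of two kinds.

- It infects none of $v_{r-1},v_r,v_{r+1}$. Then it tests neither central edge, and it has the same probability in both mixtures.
- It infects exactly an interval $v_i,\dots,v_j$ of internal vertices. Given its source, its probability is
$$\frac1K\sum_k(1-p^k_{v_{i-1}v_i})(1-p^k_{v_jv_{j+1}})\prod_{i\le q<j}p^k_{v_qv_{q+1}}.$$
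This is a signed combination of four interval sums, so it is again the same in both mixtures.

On $\mathcal B$, all edges from $v_0$ to $v_{r-1}$ transmit, or all edges from $v_{r+1}$ to $v_L$ do. Thus $\Pr(\mathcal B)\le2^{2-r}$ in both mixtures. The laws of $n$ cascades are then within total variation distance $n2^{2-r}$. Success with probability $2/3$ on both mixtures requires distance at least $1/3$, so $n\ge2^r/12$. ∎

*Proof of Theorem 4.2.* Let every $G_k$ be the same connected cubic graph. Let $Q$ be the mixture with uniform priors and weights $p^k_e=k/(4K)$. For each edge $e$, let $Q_e$ be obtained by raising $p^1_e$ by $3\varepsilon$. These $3N/2$ mixtures satisfy both assumptions, and no output is $\varepsilon$-accurate for two of them.

All weights are at most $1/4$. Counting paths from the uniform source, a fixed vertex is infected with probability at most
$$\frac1N\Big(1+\sum_{q\ge1}3\cdot2^{q-1}4^{-q}\Big)=O(1/N).$$
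So $e$ is tested with probability $O(1/N)$. Even if the component label is revealed, the chain rule bounds the Kullback–Leibler divergence of one cascade under $Q_e$ from one under $Q$ by $O(\varepsilon^2/N)$, for fixed $K$. Fano's inequality then requires $n\varepsilon^2/N=\Omega(\log N)$. ∎
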